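# Cross-Validation Conformal Risk Control Without the Dummy Fold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation conformal risk control (CV-CRC) trains $K$ models on $N$ examples and returns the union of their predictive sets. Its guarantee is obtained by adding a whole fold of $N/K$ dummy points with maximal loss. This forces a margin of order $1/K$, however large the data set is. This paper asks how many dummy points are needed when the data are only exchangeable and the learner ignores the order of its training examples. With one dummy point, the risk is proved to exceed its target by at most $O(\log^2N/N+e^{-c\sqrt K})$. Hence $O(\log^2N)$ training rounds and $O(\log^2N)$ dummy points suffice for exact risk control. When the folds have the parameters of a Steiner system, one dummy point is exactly enough, which yields the guarantee of the jackknife-minmax from about $\sqrt N$ training rounds. In contrast, the risk can double if there are only two folds, or if the learner can see how its training set is divided into folds.

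## I. Introduction

### A. Context and Motivation

Conformal risk control (CRC) [2] turns a learning algorithm into a set predictor $\Gamma$ that satisfies

$$
R:=\mathbb E\big[\ell\big(y,\Gamma(x|\mathcal D)\big)\big]\le\alpha. \tag{1}
$$

Here $\ell$ is a bounded loss that decreases as the set grows, and the average is over a data set $\mathcal D$ of $N$ examples and a test pair $(x,y)$. CRC reserves part of $\mathcal D$ for validation. The CV-CRC scheme of Cohen, Park, Simeone and Shamai [1] instead uses every example for both training and validation, through $K$ folds of size $m=N/K$.

The two schemes pay very different prices for (1). CRC adds one dummy point to its risk estimate, whereas CV-CRC adds $m$. For a loss in $[0,1]$ and $\alpha=0.1$, CV-CRC with $K=20$ must bring the average validation loss down to $0.055$. With $K=10$ it must reach $0.01$, and with $K\le8$ no threshold is admissible. More data do not change these numbers.

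The dummy fold comes from the proof in [1], which completes the test point to a fold with $m-1$ further examples and then permutes the $K+1$ folds. That proof uses more than exchangeability of the $N+1$ actual examples, since a finite exchangeable sequence need not have an exchangeable extension. It also uses less than the assumed permutation invariance of the learner, since it never moves an example from one fold to another. We therefore ask what the stated assumptions really imply: *for $N+1$ exchangeable examples and a permutation-invariant learner, how many dummy points does CV-CRC need?*

### B. State of the Art

For $K=N$ and the miscoverage loss, CV-CRC is the jackknife-minmax of [3]. It needs one dummy point, but $N$ training rounds. For $K<N$, the best guarantee at level $\alpha$ that we have found in the literature is that of [1].

Cross-conformal prediction [4] and CV+ [3] give smaller sets. Their miscoverage bound is $2\alpha$ plus a term of order $\min\{1/K,K/N\}$ [3], [5]. The recent treatment in [6, App. A] retains a term of order $1/K$, and lists the $m-1$ unobserved examples explicitly among its hypotheses. For independent and identically distributed (i.i.d.) data one may also apply a concentration inequality to each fold, as in [7]. The error is then governed by $m$ rather than $N$. For validation-based CRC, [8] obtains improvements by accounting exactly for the risk on each augmented sample.

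Our proofs borrow several ideas. Comparing all choices of the test point within a fixed sample is the method of [3]. Our reference scores are out-of-bag aggregates, in the spirit of [9]. Block designs were used to select validation sets in [10], whereas here they serve only as a coupling. We also use a Brascamp–Lieb inequality for permutations [11], [12].

### C. Main Contributions

We show that, for permutation-invariant learners and sufficiently many folds, the necessary margin is set by the total sample size $N$, and not by the number or the size of the folds.

- For $K\ge C\log^2N$, the margin of order $1/K$ can be replaced by one of order $\log^2N/N$. This is optimal up to the logarithms (Theorem 1).
- For infinitely many pairs $(K,N)$ of practical interest, a single dummy point suffices. With a random fold assignment, this holds for every $N$ with $K=(1+o(1))\sqrt N$ (Theorem 2).
- Both conclusions fail by a factor of two for $K=2$. The same loss occurs for every fixed even $K$ under the weaker invariance used in the proof of [1] (Theorem 3).

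No stability or accuracy is required of the learner. Sec. II fixes the setting, Sec. III states the results, Sec. IV gives examples, and Sec. V concludes. The proofs are in the supplementary material.

## II. Background

The $N$ examples in $\mathcal D$ and the test pair are assumed to be exchangeable. The loss is normalized to $[0,1]$. It satisfies $\ell(y,\mathcal Y)=0$, and $\ell(y,\Gamma_1)\ge\ell(y,\Gamma_2)$ whenever $\Gamma_1\subseteq\Gamma_2$. Logarithms are natural.

A training set $\mathcal D^{\rm tr}$ determines a nonnegative nonconformity (NC) score, and with it the nested sets

$$
\Gamma_\lambda(x|\mathcal D^{\rm tr})=\{y'\in\mathcal Y:\ \mathrm{NC}((x,y')|\mathcal D^{\rm tr})\le\lambda\},\qquad\lambda\in[0,\infty].
$$

As in [2], the loss of these sets is assumed to be right-continuous in $\lambda$.

The learner is *permutation-invariant* if the score does not depend on the order of $\mathcal D^{\rm tr}$. We include randomized learners for which this holds in distribution, provided that different training rounds use independent randomness. In particular, **every learner qualifies if its training set is shuffled independently before each training round.**

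Split $\mathcal D$ into $K\ge2$ folds $\mathcal D_1,\dots,\mathcal D_K$ of size $m=N/K$, and let $\mathcal D_{-k}=\mathcal D\setminus\mathcal D_k$. The total validation loss is

$$
T(\lambda)=\sum_{k=1}^K\ \sum_{(x',y')\in\mathcal D_k}\ell\big(y',\Gamma_\lambda(x'|\mathcal D_{-k})\big).
$$

For a *budget* $t\ge0$, define

$$
\tau=\min\{\lambda:T(\lambda)\le t\},\qquad
\Gamma^{\rm CV}(x|\mathcal D)=\bigcup_{k=1}^K\Gamma_\tau(x|\mathcal D_{-k}), \tag{2}
$$

and let $R(t)$ be the risk of this set predictor. Calibrating with $d$ dummy points means imposing $(T(\lambda)+d)/(N+d)\le\alpha$, that is,

$$
t=\alpha N-(1-\alpha)d. \tag{3}
$$

If this number is negative, the output is $\mathcal Y$. The scheme of [1] is the case $d=m$.

## III. Risk Control With Few Dummy Points

Our main result holds for every number of folds.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all exchangeable data, all permutation-invariant learners and all $t\ge0$,*

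$$
R(t)\le\frac{t}{N+1}+C\left(\frac{\log^2N}{N}+e^{-c\sqrt K}\right). \tag{4}
$$

*In particular, for a universal constant $C'$ and any $\alpha\in(0,1)$, condition (1) holds whenever $K\ge C'\log^2N$ and $d\ge C'\log^2N/(1-\alpha)$.*

With $K$ of order $\log^2N$, the scheme of [1] uses order $N/\log^2N$ dummy points. Theorem 1 needs order $\log^2N$.

The proof assigns to each example a reference score, namely a low quantile of its score over all training sets that omit it. The threshold can fall much too low only if many validation scores fall below their references. A validation example is scored by one model, however, while the test example takes the best of $K$. Unusually low scores therefore help the test example far more often than they mislead the calibration. The difficulty is to make this comparison at the data-dependent threshold, without any independence.

The constants in Theorem 1 are large, so it should be read as a statement about rates. The next result has exact constants. A *Steiner system* $S(2,m+1,N+1)$ is a family of $(m+1)$-subsets of a set of size $N+1$ such that every pair of elements lies in exactly one of them.

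**Theorem 2.** *For exchangeable data and a permutation-invariant learner,*

$$
R(t)\le\frac{t+1}{N+1} \tag{5}
$$

*in each of the following cases.*

*(a) A Steiner system $S(2,m+1,N+1)$ exists.*

*(b) $K-1$ is a prime power, $N\le K(K-1)$, and the equal folds are replaced as follows. Each of the $K$ folds has $K-1$ slots, the examples are placed in distinct slots uniformly at random, and empty folds are discarded.*

*In both cases, one dummy point guarantees (1).*

In case (a) the algorithm is ordinary $K$-fold cross-validation, and the design never has to be constructed. In case (b), the prime number theorem allows $K=(1+o(1))\sqrt N$.

The bound (5) is attained for every integer $0\le t<N$. Take the miscoverage loss and a fixed score whose $N+1$ values are positive and distinct. The test example is then missed exactly when its score is among the $t+1$ largest. Thus no $d<1$ works for all $\alpha$, and an error of order $1/N$ in (4) is unavoidable.

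For the last result, call a learner *fold-invariant* if its score depends on $\mathcal D_{-k}$ only through the unordered collection of its $K-1$ unordered folds. This is all the invariance that the proof in [1] needs. For $K=2$ it coincides with permutation invariance.

**Theorem 3.** *Fix an even $K$, and let $N\to\infty$ with $t/N\to\beta\in(0,1)$. For the miscoverage loss, there are exchangeable distributions and fold-invariant learners such that*

$$
\liminf_{N\to\infty}R(t)\ge\min\{2\beta,1\}. \tag{6}
$$

*For $K=2$ this is sharp, because $R(t)\le(t+1)/(m+1)$ always holds.*

With $d=o(N)$ dummy points, the risk can thus reach $\min\{2\alpha,1\}$. Hence (4) needs a term that depends on $K$, and it needs full permutation invariance.

Theorem 3 also applies to the original choice $d=m$. For $K=2$, it gives a limiting risk of $\min\{3\alpha-1,1\}$, which exceeds $\alpha$ for $1/2<\alpha<1$. So [1, Thm. 1] does not hold in full generality if only the $N+1$ actual examples are exchangeable. This does not affect data that extend to $N+m$ exchangeable examples, such as i.i.d. data and the examples in [1].

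## IV. Examples

### A. Small Data Sets

For a prime power $q$, projective planes show that Theorem 2(a) applies to $(K,N)=(q+1,q^2+q)$, and affine planes give $(q+1,q^2-1)$. More generally, suppose that $m+1$ divides $K(K-1)$. The required design then exists if $m\le4$ [13], and for any fixed $m$ once $K$ is large enough [14].

The table lists the average validation loss $t/N$ that is permitted at $\alpha=0.1$. Both of the last two columns guarantee (1). By nesting, the larger budget never produces a larger set.

| $K$ | $N$ | Design | Dummy fold [1] | One dummy point |
|---|---|---|---|---|
| 8 | 56 | plane of order 7 | infeasible | 0.084 |
| 10 | 90 | plane of order 9 | 0.010 | 0.090 |
| 20 | 80 | $S(2,5,81)$ | 0.055 | 0.089 |
| 20 | 380 | plane of order 19 | 0.055 | 0.098 |

### B. A Learner That Doubles the Risk

Let $n=N+1$. The input is constant, and the $n$ labels are $1,\dots,n$ in uniformly random order. Put

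$$
J=\big\lfloor\min\{2t,n\}-n^{2/3}\big\rfloor.
$$

Given folds $F_1,\dots,F_K$ of labels, rank them by their largest elements. Set $\epsilon_k=1$ for the top $K/2$ folds and $\epsilon_k=-1$ for the others, and define

$$
H=n^2+\sum_{k=1}^K\epsilon_k\sum_{j\in F_k,\ j\le J}j. \tag{7}
$$

A learner that sees $K-1$ folds knows which $m+1$ labels are missing. For a missing label $y'\le J$, it treats the other $m$ as the last fold and returns the score (7). All other labels receive score zero. This learner is fold-invariant.

If the test label is at most $J$, all $K$ models give it the same score, so the union brings no benefit. Yet only about $J/2$ validation scores lie above that score. Appendix E shows that this yields (6).

## V. Conclusion

For permutation-invariant learners, the dummy fold of CV-CRC can be replaced by polylogarithmically many dummy points once there are polylogarithmically many folds. With about $\sqrt N$ folds, one point is enough. We have not determined whether the factor $\log^2N$ in (4) can be removed, or whether some fixed number of folds already gives a vanishing excess risk under exchangeability alone.

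---

# Supplementary Material

## Appendix A: Reduction to a Fixed Sample and Proof of Theorem 2

Let $n=N+1$. By exchangeability, it suffices to treat $n$ fixed examples, indexed by $S=\{1,\dots,n\}$ and presented in uniformly random order.

A *configuration* consists of a test index $i$ and a partition of $S\setminus\{i\}$ into folds $F_1,\dots,F_K$. The test index is uniform, and $\mathbb P_i$ denotes the law of the partition given $i$. For equal folds, this law is uniform. The *blocks* of the configuration are $B_k=F_k\cup\{i\}$, so that model $k$ is trained on $S\setminus B_k$.

By permutation invariance, a model is determined by the block that it omits. For a randomized learner, draw one model independently for each possible block and condition on all of them. The blocks of a configuration are distinct, so its models have the correct joint law.

For $j\in B$, let $\ell_j(\lambda|B)$ be the loss of example $j$ under the model that omits $B$. It is nonincreasing in $\lambda$. By (2), every configuration satisfies

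$$
\sum_k\sum_{j\in F_k}\ell_j(\tau|B_k)\le t,\qquad
\text{test loss}\le\min_k\ell_i(\tau|B_k). \tag{8}
$$

*Proof of Theorem 2.* In case (a), label the points of the Steiner system by $S$ uniformly at random. For each $i$, the $K$ members of the system that contain $i$, taken in random order, are the blocks of a configuration with law $\mathbb P_i$.

In case (b), put $q=K-1$ and inject $S$ uniformly at random into the $q^2+q+1$ points of a projective plane of order $q$. Each point lies on $K$ lines, which partition the other points into sets of size $q$. The indices on the lines through $i$ therefore again define a configuration with law $\mathbb P_i$.

In both cases we have coupled $n$ configurations so that, for $i\ne j$, those with test indices $i$ and $j$ share a block $B_{ij}\supseteq\{i,j\}$. Let their thresholds be $\tau_1,\dots,\tau_n$, and choose $i$ to minimize $\tau_i$. By (8), the sum of the $n$ test losses is at most

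$$
1+\sum_{j\ne i}\ell_j(\tau_j|B_{ij})\le1+\sum_{j\ne i}\ell_j(\tau_i|B_{ij})\le1+t.
$$

Taking expectations and dividing by $n$ gives (5). ∎

## Appendix B: Proof of Theorem 1

We show that

$$
nR(t)\le t+5000L^2+3ne^{-L} \tag{9}
$$

for every $L\ge1$ that satisfies

$$
L\ge\log K,\qquad K\ge C_0L^2,\qquad C_0=3\cdot10^5. \tag{10}
$$

Note that (10) forces $L>12$. For $K$ above a universal constant, $L=\min\{\log n,\sqrt{K/C_0}\}$ satisfies (10), and (9) gives (4). For smaller $K$, (4) is trivial when $C$ is large. The last assertion of the theorem then follows from (3).

**Step 1: Slicing the loss.** A *slice* is a pair $u=(j,h)\in S\times\{1,\dots,n\}$. It has *owner* $j(u)=j$ and *mass* $1/n$, so each index owns mass one. We write $\int\cdot\,du$ for summation weighted by mass.

Let $\lambda_1<\lambda_2<\cdots$ be the finitely many values of $\tau$ over all configurations. For $u=(j,h)$ and $B\ni j$, define the score $\sigma(B,u)$ as the number of these values $\lambda$ with $\ell_j(\lambda|B)\ge h/n$.

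In a configuration with test index $i$, a slice owned by $j\in F_k$ is a *validation slice*, with score $\sigma(B_k,u)$. Let $X(s)$ be the mass of validation slices with score at least $s$. For a slice $u$ owned by $i$, put

$$
M_u=\min_k\sigma(B_k,u),\qquad\mathcal E_u=\{X(M_u)\le t\}.
$$

Suppose that $\tau=\lambda_b$ and that the test loss is at least $h/n$. For $u=(i,h)$, (8) gives $M_u\ge b$ and $X(b)\le t$, so $\mathcal E_u$ occurs. Rounding the test loss down costs at most $1/n$, and hence

$$
nR(t)\le1+\int\mathbb P_{j(u)}(\mathcal E_u)\,du. \tag{11}
$$

Now add distinct numbers from $[0,1)$ to the integer scores $\sigma(B,u)$. This makes all scores distinct and can only enlarge the events $\mathcal E_u$. Also round $t$ down to a multiple of $1/n$, which does not change these events.

**Step 2: Reference scores.** Put $a=2L/K$. Let $g(u)$ be the smallest number with

$$
\mathbb P_{j(u)}\big(\sigma(B_1,u)\le g(u)\big)\ge a.
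$$

Call $u$ *low in $B$* if $\sigma(B,u)<g(u)$. Then

$$
\mathbb P_{j(u)}(u\text{ is low in }B_1)\le a,\qquad
\mathbb P_{j(u)}\big(M_u>g(u)\big)\le(1-a)^{K/2}\le e^{-L}. \tag{12}
$$

The second bound is Lemma 4 of Appendix C, applied to an indicator.

The numbers $g(u)$ are distinct. List the slices in decreasing order of $g$, measuring position by cumulative mass. Set

$$
r_0=\lceil4000L^2+ne^{-L}\rceil.
$$

We may assume $t+r_0\le n$, since otherwise (9) is trivial. A *scale* is a number $r\in\{r_0,2r_0,4r_0,\dots\}$ with $t+r\le n$. There are at most $1+\log_2(n/r_0)\le2L$ scales. Define

- the *core* $\mathcal C$, consisting of positions $(0,t]$;
- the *window* $\mathcal W_r$, consisting of positions $(t,t+r]$;
- the *shell* $\mathcal W'_r$, consisting of positions $(t+r,\min\{t+2r,n\}]$.

The core, $\mathcal W_{r_0}$ and the shells partition the slices. Let $s_r$ be the smallest value of $g$ on $\mathcal W_r$.

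Let $V(B,s)$ be the mass of core slices $u$ with $j(u)\in B$ and $\sigma(B,u)<s$. Let $\Lambda_r$ be the mass of validation slices in $\mathcal W_r$ that are low in their block, and put $\mathcal B_r=\{\Lambda_r>r/4\}$. For $s\le s_r$, counting only core and window slices gives

$$
X(s)\ge t+r-1-\Lambda_r-\sum_kV(B_k,s).
$$

Since $r\ge4$, it follows that, for $s\le s_r$,

$$
\mathcal B_r\text{ fails and }\sum_kV(B_k,s)<r/2\quad\Longrightarrow\quad X(s)>t. \tag{13}
$$

**Step 3: The core pays for the shells.** Define the cost of a shell and the saving in the core by

$$
G_r=\int_{\mathcal W'_r}\mathbb P_{j(u)}\big(\mathcal E_u,\ M_u\le g(u)\big)\,du,\qquad
\Delta=\int_{\mathcal C}\mathbb P_{j(u)}(\mathcal E_u^c)\,du.
$$

By (11) and (12),

$$
nR(t)\le1+t-\Delta+r_0+ne^{-L}+\sum_rG_r. \tag{14}
$$

With $B$ a uniform $(m+1)$-subset of $S$, put

$$
v_{r,s}(B)=\min\{1,4V(B,s)/r\},\qquad\nu_r(s)=K\,\mathbb E\,v_{r,s}(B),\qquad\eta=400L+2ne^{-2L}.
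$$

The following lemmas hold at every scale and are proved in Appendix D.

**Lemma 1.** $\ \sum_{i\in S}\mathbb P_i(\mathcal B_r)\le\eta$.

**Lemma 2.** $\ G_r\le\eta+1+\min\{r,\ (4r+2KL)\nu_r(s_r)\}$.

**Lemma 3.** $\ \Delta+2\eta\ge\dfrac{Kr}{400L}\min\{\nu_r(s_r),\ 1/160\}$.

Write $\bar\Delta=\Delta+2\eta$. If $\nu_r(s_r)\le1/160$, Lemma 3 gives

$$
(4r+2KL)\nu_r(s_r)\le\bar\Delta\left(\frac{1600L}{K}+\frac{800L^2}{r}\right).
$$

Otherwise it gives $r\le64000L\bar\Delta/K$. Summing Lemma 2 over the scales therefore yields

$$
\sum_rG_r\le2L(\eta+1)+\bar\Delta\left(\frac{128000L^2}{K}+\frac{1600L^2}{r_0}\right)\le2L(\eta+1)+\bar\Delta.
$$

The saving $\Delta$ now cancels in (14), leaving

$$
nR(t)\le t+1+r_0+ne^{-L}+2L(\eta+1)+2\eta.
$$

Since $L>12$, this implies (9). ∎

## Appendix C: Three Inequalities for Random Folds

Let $A$ be a uniform subset of fixed size, let $w$ be weights in $[0,1]$, and write $w(A)=\sum_{j\in A}w(j)$. By [15, Thm. 4], the mean of a convex function of $w(A)$ is at most its mean under sampling with replacement. Together with $e^x\le1+2x$ on $[0,1]$, this gives

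$$
\mathbb E\,e^{w(A)}\le e^{2\mathbb E\,w(A)}. \tag{15}
$$

In Lemmas 4 and 5, $F_1,\dots,F_K$ is a uniform partition of $N$ elements into sets of size $m$. Lemma 4 is known [12, Sec. 4.2.2], and the case $m=1$ is due to [11]. We recall the semigroup proof.

**Lemma 4.** *For $f\ge0$, we have $\mathbb E\prod_kf(F_k)\le\big(\mathbb Ef(F_1)^2\big)^{K/2}$.*

*Proof.* By continuity, assume $f>0$. On partitions $\omega$, consider the generator $\mathcal L\phi(\omega)=\sum_\theta[\phi(\theta\omega)-\phi(\omega)]$, where $\theta$ ranges over transpositions of the elements. The function $\phi_k=(e^{s\mathcal L}[f(F_k)^2])^{1/2}$ depends only on $F_k$. With $\rho_k=\phi_k(\theta\omega)/\phi_k(\omega)$,

$$
\frac{d}{ds}\mathbb E\prod_k\phi_k
=\sum_\theta\mathbb E\Big[\prod_k\phi_k\cdot\sum_k\frac{\rho_k^2-1}{2}\Big]
\ge\sum_\theta\mathbb E\Big[\prod_k\phi_k\cdot\Big(\prod_k\rho_k-1\Big)\Big]=0.
$$

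The inequality holds because at most two of the $\rho_k$ differ from one. The last equality holds because $\theta$ preserves the uniform law. Compare $s=0$ with $s\to\infty$. ∎

The next lemma says that revealing one fold almost never makes a rare event in another fold much more likely.

**Lemma 5.** *Let $K\ge100$, $0\le f\le1$ and $\mathbb Ef(F_2)\le1/(10K)$. Then*

$$
\mathbb P\big(\mathbb E[f(F_2)|F_1]>1/(2K)\big)\le e^{-K/100}.
$$

*Proof.* Put $\tilde f=f+1/(10K)$. Reveal the elements of $F_1$ in random order, and let $\Phi_h$ be the conditional mean of $\tilde f(F_2)$ after $h$ steps. The event in the lemma implies $\Phi_m>3\Phi_0$.

Condition on the first $h<m$ steps. Then $F_2$ is a uniform $m$-subset of the set $U$ of unrevealed elements. Put $p=m/|U|\le1/(K-1)$. The density $\rho=\tilde f(F_2)/\Phi_h$ has mean one and is at most $20K$, so $\mathbb E\rho^2\le20K$.

For $b\in U$, let $c_b=\mathbb E[\rho\mathbf 1\{b\in F_2\}]-p$. These numbers sum to zero. Cauchy–Schwarz and the variance bound for sampling without replacement give

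$$
\sum_bc_b^2=\mathbb E\Big[\rho\sum_{b\in F_2}c_b\Big]\le\Big(20K\,p\sum_bc_b^2\Big)^{1/2}.
$$

Hence $\sum_bc_b^2\le21$.

The next revealed element $b$ is uniform in $U$, and $\Phi_{h+1}/\Phi_h=1+\xi$ with $\xi=-c_b/(1-p)$. Thus

$$
\mathbb E\xi=0,\qquad\mathbb E\xi^2\le25/N,\qquad\xi\le1/(K-2).
$$

For $\gamma=K/50$ we have $\gamma\xi\le1$, so $(1+\xi)^\gamma\le e^{\gamma\xi}\le1+\gamma\xi+\gamma^2\xi^2$. Iterating over the $m$ steps gives

$$
\mathbb E(\Phi_m/\Phi_0)^\gamma\le e^{25\gamma^2/K}=e^{K/100}.
$$

Markov's inequality bounds the required probability by $3^{-K/50}e^{K/100}\le e^{-K/100}$. ∎

The third lemma limits the influence of the identity of the test example.

**Lemma 6.** *Assume (10), and let $v$ map blocks to $[0,1]$. Put $\nu=K\mathbb Ev(B)$ for a uniform block $B$, and $\nu^{(i)}=K\mathbb E_iv(B_1)$. For weights $w:S\to[0,1]$ with sum $W$,*

$$
\sum_iw(i)\nu^{(i)}\le(4W+2KL)\nu+1.
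$$

*Proof.* Under $\mathbb P_i$, the block $B_1$ has the law of $B$ given $i\in B$. Moreover, $1/K\le\mathbb P(i\in B)\le2/K$. The left side is therefore at most $K^2\mathbb E[v(B)w(B)]$.

Put $\theta=4W/K+2L$. By (15), $\mathbb Ee^{w(B)-\theta}\le e^{-2L}\le K^{-2}$. The claim follows from $v(B)w(B)\le\theta v(B)+e^{w(B)-\theta}$. ∎

## Appendix D: Proofs of Lemmas 1–3

Throughout, (10) holds and $r\ge4000L^2$ is a fixed scale.

*Proof of Lemma 1.* We first show that at most $400L$ indices $i$ satisfy $\mathbb E_i\Lambda_r>r/100$. Suppose instead that $Z$ is a set of $z=\lceil400L\rceil$ such indices.

Fix a slice $u$ with owner $j$. For $i\ne j$, the block containing $j$ under $\mathbb P_i$ is uniform among the blocks containing $i$ and $j$. Also $\mathbb P_j(i\in F_1)=1/K$. With $\zeta=|F_1\cap Z|$, it follows that

$$
\begin{aligned}
\sum_{i\in Z\setminus\{j\}}\mathbb P_i(u\text{ is low in its block})
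&=K\,\mathbb E_j\big[\zeta\,\mathbf 1\{u\text{ is low in }B_1\}\big]\\
&\le Ka+K\,\mathbb E_j\binom\zeta2\le2L+\frac{z^2}{2K}.
\end{aligned}
$$

Here we used (12) and $\zeta\le1+\binom\zeta2$. Integrating over $\mathcal W_r$ gives $z/100<2L+z^2/(2K)$. Since $K\ge100z$, this implies $z<400L$, a contradiction.

Now fix $i$ with $\mathbb E_i\Lambda_r\le r/100$, and put $\kappa=r/(100L)$. By (15), the probability that some fold owns window mass greater than $\kappa$ is at most

$$
Ke^{2r/K-\kappa}\le Ke^{-\kappa/2}\le e^{-2L}.
$$

Let $\psi(F)$ be the mass of window slices owned by $F$ that are low in $F\cup\{i\}$, truncated at $\kappa$. Outside the event just bounded, $\Lambda_r=\sum_k\psi(F_k)$. We have

$$
\mathbb E_ie^{\psi(F_1)/\kappa}\le1+\frac{2\mathbb E_i\Lambda_r}{K\kappa}\le1+\frac{2L}{K}.
$$

Lemma 4 with $f=e^{\psi/(2\kappa)}$ and Markov's inequality give

$$
\mathbb P_i\Big(\sum_k\psi(F_k)>r/4\Big)\le e^{L-r/(8\kappa)}\le e^{-2L}.
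$$

Thus $\mathbb P_i(\mathcal B_r)\le2e^{-2L}$ for all but at most $400L$ indices. ∎

*Proof of Lemma 2.* Clearly $G_r\le r$. For $u\in\mathcal W'_r$, the event in the definition of $G_r$ implies $M_u<s_r$, and hence $X(s_r)\le t$. By (13), either $\mathcal B_r$ occurs or $\sum_kv_{r,s_r}(B_k)\ge1$.

The first alternative contributes at most $\eta$, by Lemma 1. For the second, apply Markov's inequality and then Lemma 6, with $w(i)$ equal to the shell mass owned by $i$. Its contribution is at most $(4r+2KL)\nu_r(s_r)+1$. ∎

*Proof of Lemma 3.* We identify core slices whose low scores put them inside the predictive set.

**Choice of level.** The step function $\nu_r$ is nondecreasing and starts from zero. Since the scores are distinct, its jumps are at most $4K/(nr)\le1/160$. We can therefore choose $s\le s_r$ such that $\nu=\nu_r(s)$ satisfies

$$
\min\{\nu_r(s_r),1/160\}\le\nu\le1/80. \tag{16}
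$$

Write $v=v_{r,s}$, and let $Z=\{i:K\mathbb E_iv(B_1)>1/10\}$. Lemma 6 gives $|Z|/10\le(4|Z|+2KL)\nu+1$, so

$$
|Z|\le40KL\nu+20. \tag{17}
$$

**Selected slices.** Say that $B$ *selects* a core slice $u$ with $j(u)\in B$ if

$$
\sigma(B,u)<s\quad\text{and}\quad V(B,\sigma(B,u))<r/4.
$$

The selected slices are those with the lowest scores, and their mass is at least $\min\{V(B,s),r/4\}=rv(B)/4$. They are low in $B$, because $s\le s_r<g(u)$. Hence $p_u=\mathbb P_{j(u)}(B_1\text{ selects }u)$ satisfies

$$
p_u\le a,\qquad\int_{\mathcal C}p_u\,du\ge\frac{n}{m+1}\cdot\frac r4\,\mathbb Ev(B)\ge\frac{r\nu}{8}. \tag{18}
$$

**The benefit of $K$ models.** Fix a core slice $u$ with owner $i\notin Z$, and work under $\mathbb P_i$. Let $Y$ count the indices $k$ such that

$$
B_k\text{ selects }u\quad\text{and}\quad\sum_{l\ne k}v(B_l)<1.
$$

For such a $k$, put $s'=\sigma(B_k,u)$. Then $V(B_k,s')<r/4$ and $\sum_{l\ne k}V(B_l,s')<r/4$. Unless $\mathcal B_r$ occurs, (13) gives $X(M_u)\ge X(s')>t$. Therefore

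$$
\mathbb P_i(\mathcal E_u^c)\ge\mathbb P_i(Y\ge1)-\mathbb P_i(\mathcal B_r). \tag{19}
$$

Apply Lemma 5 to $f(F)=v(F\cup\{i\})$. Outside an event of probability $e^{-K/100}\le e^{-4L}$, the conditional mean of $\sum_{l\ne k}v(B_l)$ given $F_k$ is at most $1/2$. By Markov's inequality,

$$
\mathbb E_iY\ge\frac K2\big(p_u-e^{-4L}\big).
$$

Next let $Y'\ge Y$ count all the blocks that select $u$. Lemma 4 gives $\mathbb E_ie^{Y'/2}\le(1+2a)^{K/2}\le e^{2L}$. Thus $\mathbb P_i(Y'>12L)\le e^{-4L}$, and

$$
\mathbb E_iY\le12L\,\mathbb P_i(Y\ge1)+Ke^{-4L}.
$$

Combining the last two displays and using $K\le e^L$, we obtain

$$
\mathbb P_i(Y\ge1)\ge\frac{Kp_u}{24L}-e^{-2L}. \tag{20}
$$

**Summation.** Integrate (19) and (20) over the core slices with owners outside $Z$. The omitted slices have mass at most $|Z|$, and they satisfy $Kp_u/(24L)\le1/12$. By (17), (18) and Lemma 1,

$$
\Delta\ge\frac{Kr\nu}{192L}-4KL\nu-2-ne^{-2L}-\eta\ge\frac{Kr\nu}{400L}-2\eta.
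$$

The last step uses $r\ge4000L^2$. Together with (16), this proves the lemma. ∎

## Appendix E: Proof of Theorem 3

Use the construction of Sec. IV-B, with $N$ large enough that $J\ge1$, and condition on a test label $i\le J$. Every fold contains a label above $J$, except with probability at most $K(1-1/K)^{n-J}=o(1)$.

In that case, exchanging $i$ with another label $j\le J$ leaves the signs $\epsilon_k$ unchanged. All $K$ models give the test label the same positive integer score $H$. A validation label $j\in F_k$ has score $H+\epsilon_k(i-j)$ if $j\le J$, and score zero otherwise. The number of validation scores that are at least $H$ is therefore

$$
Q=\#\{j<i:\ j\text{ lies in a fold of sign }+1\}+\#\{i<j\le J:\ j\text{ lies in a fold of sign }-1\}.
$$

If $Q\le t$, the threshold $H-1/2$ meets the budget. Then $\tau<H$, and the test label is missed.

Fix any choice of $K/2$ fold indices to carry the sign $+1$. For this choice, the count above is a sum of two hypergeometric variables. Its mean is $(J-1)/2\le t-n^{2/3}/2$. Its variance is at most twice the sum of the two variances, and hence at most $n/2$. Chebyshev's inequality and a union bound over the choices give

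$$
\mathbb P_i(Q>t)\le2^{K+1}n^{-1/3}.
$$

These bounds are uniform in $i\le J$. Thus $R(t)\ge(1-o(1))J/n$, which proves (6).

For the upper bound, $T(\tau)\le t$ implies that the first fold alone has total loss at most $t$. So $\tau$ is at least the threshold of validation-based CRC with training set $\mathcal D_{-1}$, validation set $\mathcal D_1$ and level $(t+1)/(m+1)$. Given $\mathcal D_{-1}$, the examples in $\mathcal D_1$ and the test pair are exchangeable, so that scheme has risk at most its level [2]. Since $\Gamma^{\rm CV}$ contains its predictive set, $R(t)\le(t+1)/(m+1)$. ∎
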